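\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\umd}{\mathsf u}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ilmo}{\widetilde{\mathrm{lmo}}}
\DeclareMathOperator{\lmo}{lmo}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Reg}{Reg}

\title{Accelerated Variable Smoothing for Weakly Convex Problems\\ in Non-Euclidean Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
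\maketitle

\begin{abstract}
We propose TEMPO (Trust-region Envelope Minimization with Predictive Oracles) for minimizing $f(x)+g(Tx)$, where $f$ is smooth in an arbitrary norm and $g$ is Lipschitz and weakly convex. Najar's MELMO method certifies $\epsilon$-stationarity in the dual norm after $\cO(\epsilon^{-3})$ iterations. Euclidean methods reach $\cO(\epsilon^{-5/2})$, but converting them to the $\ell_\infty$ or spectral norm costs a factor polynomial in the dimension. TEMPO needs $\cO(\kappa\epsilon^{-5/2})$ iterations and has the any-time rate $\cO((\kappa/k)^{2/5})$, where $\kappa$ is at most the UMD constant of the norm. The factor $\kappa$ is independent of the dimension for every $\ell_p$ with $1<p\le\infty$, logarithmic for the spectral norm, and polylogarithmic for every unitarily invariant norm. A matching lower bound shows that the deterministic oracle complexity over norms with UMD constant at most $\kappa$ is $\Theta(\min\{\kappa\epsilon^{-5/2},\epsilon^{-3}\})$. For surjective $T$, we also improve MELMO's rate for the composite stationarity proxy from $\cO(k^{-1/3})$ to $\cO(k^{-1/2})$ in every norm.
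\end{abstract}

\section{Introduction}

Many estimation and learning problems combine a smooth loss with a non-smooth penalty on a linear image of the unknown. They take the form
\begin{equation}\tag{P}\label{P}
\min_{x\in\R^n} F(x)=f(x)+g(Tx),
\end{equation}
with $f$ Lipschitz-smooth, $g\colon\R^m\to\R$ Lipschitz and weakly convex, and $T$ linear. Sparse regression and total variation models with MCP or SCAD penalties are typical instances. The Euclidean norm does not always describe the loss well: sign descent is built on the $\ell_\infty$ norm, and the Muon optimizer on the spectral norm. We therefore fix an arbitrary norm $\|\cdot\|$ on $\R^n$ and measure gradients in its dual $\|\cdot\|_*$.

Two lines of work give guarantees for this problem. The first is variable smoothing~\cite{BW}, which Najar~\cite{Najar} extended to all norms. That method, MELMO, replaces $g$ by a Moreau envelope and steps along the output of a linear minimization oracle (LMO) for the unit ball. Its main theorem~\cite[Theorem~3]{Najar} balances a proximal gap of order $k^{-q}$ against a smoothed gradient of order at best $k^{-1/2+q/2}$. The best complexity obtained there for making both smaller than $\epsilon$ is $\cO(\epsilon^{-3})$. The second line is Euclidean acceleration, which gives $\cO(\epsilon^{-5/2})$ for convex $g$~\cite{KM,LDHC}. Converting this bound by norm equivalence multiplies it by $n$ for $\ell_\infty$, and by the smaller matrix dimension for the spectral norm. In high dimension it is then worse than the bound for MELMO.

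One might expect this loss to be unavoidable, since smooth convex minimization cannot be accelerated in high-dimensional $\ell_\infty$~\cite{GN}. However, the ill-conditioned part of the smoothed problem is special: it is a Euclidean-smooth function of $Tx$. All of its gradient differences are images of Euclidean vectors under the single operator $T^*$. We show that this suffices for acceleration in the usual norms, and that there are norms in which it does not.

Our contributions are the following.
\begin{itemize}
\item We introduce TEMPO, which works under the assumptions of~\cite{Najar} and returns the same certificate. For a proximal gap of order $(\kappa/k)^q$, its smoothed gradient has order $(\kappa/k)^{1/2-q/4}$ (Theorem~\ref{th:any}). Certification takes $\cO(\kappa\epsilon^{-5/2})$ iterations and only $\cO(\epsilon^{-2})$ gradients of $f$ (Theorem~\ref{th:cert}).

\item The factor $\kappa$ depends only on the norm. It is an absolute constant for $\ell_\infty$ and is polylogarithmic in the dimension for all unitarily invariant norms. For the $\ell_\infty$ and spectral norms we give closed-form updates (Proposition~\ref{prop:rules}).

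\item We prove that $\min\{\kappa\epsilon^{-5/2},\epsilon^{-3}\}$ is the optimal order, jointly in $\kappa$ and $\epsilon$ (Theorem~\ref{th:lower}). In particular, the dimension-free complexity in $\ell_p$ is $\Theta(\epsilon^{-5/2})$ for $1<p\le\infty$ and $\Theta(\epsilon^{-3})$ for $p=1$.

\item For surjective $T$, a single-loop method with one inexact LMO call per iteration reduces the composite stationarity proxy at the rate $\cO(k^{-1/2})$, in every norm (Theorem~\ref{th:surj}).
\end{itemize}

\subsection{Related Work}

\subsubsection{Non-Euclidean Methods}
Adaptive methods accelerate convex minimization under a strengthened smoothness condition, in which one diagonal or one-sided preconditioner dominates all Hessians~\cite{ENV,Xie,Kov}. We assume only ordinary smoothness of $f$ in the given norm.

Our inner loop uses the reduction from acceleration to optimistic online learning of~\cite{Cut,Jou}. The online rules it calls are tools assembled from earlier ideas. Foster, Rakhlin and Sridharan~\cite{FRS} discovered the link between adaptive regret and the UMD property. Our coordinatewise rule is a form of AdaGrad~\cite{DHS}. Reading a direction off the polar factor of an augmented matrix is due to Jiang et al.~\cite{JMMM}. Updating a preconditioner from the movement of the iterates appears in~\cite{ENV}, and our estimate~\eqref{eq:log2} is a variant of a matrix inequality of Xie et al.~\cite{Xie}.

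\subsubsection{Non-smooth Optimization}
For convex $g$, problem~\eqref{P} is a nonconvex--concave saddle problem. In Euclidean norms the order $\epsilon^{-5/2}$ is attained in~\cite{KM,LDHC}, and it is optimal for game stationarity in general saddle problems~\cite{PZL,ZXS}. Ostrovskii et al.~\cite{OLR} allow strongly convex distance-generating functions, but on the $\ell_\infty$ ball such functions have range $\Omega(n)$. For surjective or well-conditioned operators, Euclidean multiplier methods are analyzed in~\cite{BN}, and nearly tight bounds of order $\epsilon^{-2}$ are given in~\cite{LLX}. Theorem~\ref{th:surj} is a counterpart of these results for inexact LMO steps.

Our lower bound uses the zero-chain technique of~\cite{CDHS}, with links lengthened by paths as in~\cite{SH,LLX}. Its new ingredient is a norm, in the spirit of James's tree space, that permits longer paths and conceals them among the branches of a tree.

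\section{Notation \& Preliminaries}

\subsection{Function Classes and the Moreau Envelope}
We make the following assumptions throughout.
\begin{itemize}
\item $\|\nabla f(x)-\nabla f(x')\|_*\le L_{\nabla f}\|x-x'\|$, with $L_{\nabla f}>0$.
\item $g$ is $L_g$-Lipschitz for $\|\cdot\|_2$, and $g+\frac\rho2\|\cdot\|_2^2$ is convex, with $L_g>0$ and $\rho\ge0$.
\item $\|Tu\|_2\le M\|u\|$, with $M>0$.
\item The starting point satisfies $F(x_1)-\inf F\le\Delta<\infty$.
\end{itemize}
For $\beta>0$ with $2\rho\beta\le1$, let $g^\beta(w)=\min_z\{g(z)+\frac1{2\beta}\|w-z\|_2^2\}$, with minimizer $\prox_{\beta g}(w)$. Put
\[
F_\beta=f+g^\beta\circ T,\qquad L=L_{\nabla f}+2\rho M^2,\qquad L_\beta=L+M^2/\beta .
\]

\begin{lemma}\label{lem:env}
The gradient $\nabla g^\beta(w)=(w-\prox_{\beta g}(w))/\beta$ is $1/\beta$-Lipschitz, belongs to $\partial g(\prox_{\beta g}(w))$, and has Euclidean norm at most $L_g$. Moreover, $g-\beta L_g^2/2\le g^\beta\le g$, and $g^\beta+\rho\|\cdot\|_2^2$ is convex.
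\end{lemma}
\begin{proof}
The first sentence is in~\cite[Section~3]{BW}. The two-sided bound follows from $g(z)\ge g(w)-L_g\|z-w\|_2$ and from the choice $z=w$. Finally, the quadratic form $\frac1{2\beta}\|w-z\|_2^2+\rho\|w\|_2^2-\frac\rho2\|z\|_2^2$ is nonnegative, hence jointly convex. Adding $g(z)+\frac\rho2\|z\|_2^2$ and minimizing over $z$ preserves convexity.
\end{proof}

Thus $F_\beta$ is $L_\beta$-smooth in $\|\cdot\|$. It is bounded below, as assumed in~\cite{Najar}, exactly when $F$ is.

\subsection{Linear Minimization Oracles and the Geometry of the Norm}
Let $\D$ be the unit ball of $\|\cdot\|$, and let $\lmo(v)$ minimize $\ip v\cdot$ over $\D$. As in~\cite{Najar}, a \emph{$\delta$-inexact LMO}, with $0\le\delta<1$, returns a point $\ilmo(v)$ within distance $\delta$ of such a minimizer. Hence
\begin{equation}\label{eq:ilmo}
\|\ilmo(v)\|\le1+\delta,\qquad \ip v{\ilmo(v)}\le-(1-\delta)\|v\|_* .
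\end{equation}
We write $\nu=(1-\delta)/(1+\delta)$. Acceleration uses an oracle with memory.

\begin{definition}[Predictive LMO]\label{def:pred}
A \emph{predictive LMO} is a deterministic rule that, in round $t=1,2,\dots$, receives a hint $h_t\in\R^n$, outputs $d_t\in\D$, and then receives a loss $\ell_t\in\R^n$. It has \emph{constant} $\kappa\ge1$ if
\begin{equation}\label{eq:reg}
\Reg_N:=\sum_{t=1}^N\ip{\ell_t}{d_t}+\Big\|\sum_{t=1}^N\ell_t\Big\|_*\le\frac{\kappa^2}2+\frac12\sum_{t=1}^N\|\xi_t\|_2^2
\end{equation}
whenever $\ell_t-h_t=A^*\xi_t$ for $t\le N$, for some linear map $A$ with $\|Au\|_2\le\|u\|$. The rule is not told $A$.
\end{definition}

The \emph{UMD constant} $\umd$ of the norm is the least number such that
$\E\|\sum_t\varepsilon_tZ_t\|^2\le\umd^2\,\E\|\sum_tZ_t\|^2$
for all finite martingale difference sequences $(Z_t)$ and all signs $\varepsilon_t$. We use the following standard facts~\cite[Chapter~4]{HNVW}, \cite{Ran}.
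\begin{itemize}
\item The inequality remains true for predictable multipliers $\varepsilon_t\in[-1,1]$.
\item A norm and its dual have the same constant. Passing to a subspace or quotient does not increase it, and the constant of an $\ell_2$-sum is the largest constant of its summands.
\item Euclidean norms have $\umd=1$. Distorting a norm by a factor $c$ multiplies $\umd$ by at most $c$.
\item The $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$ have $\umd\le C\max\{p,p/(p-1)\}$.
\end{itemize}

\begin{proposition}\label{prop:rules}
Predictive LMOs with the following constants exist, where $C$ is absolute.
\begin{enumerate}
\item[(a)] For every norm, $\kappa=\umd$. On $\R^{n_1\times n_2}$, with $n_0=\min\{n_1,n_2\}$, this is at most $C\log(2n_0)$ for the spectral and nuclear norms, and at most $C\log^2(2n_0)$ for every unitarily invariant norm.
\item[(b)] For $\ell_\infty$, $\kappa=11$, by the coordinatewise formula~\eqref{eq:coord}.
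\item[(c)] For the spectral norm, $\kappa=C\log^{3/2}(n_1+n_2)$, by the explicit rule~\eqref{eq:spec}. Each round uses two exact spectral LMO calls and one matrix square root, all of order $n_1+n_2$.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:rules} for the proof. The rule in (a) comes from a minimax argument. It makes no queries to the problem, but we do not claim that it is efficiently computable.

\subsection{Stationarity Measures}
Let $z_\beta(x)=\prox_{\beta g}(Tx)$. Following~\cite{Najar}, we say that $(x,\beta)$ gives an \emph{$\epsilon$-proxy certificate} if
\[
\|\nabla F_\beta(x)\|_*\le\epsilon\qquad\text{and}\qquad\|Tx-z_\beta(x)\|_2\le\epsilon .
\]
For surjective $T$ we also consider the \emph{composite stationarity proxy} $\dist_*(-\nabla f(\tilde x),T^*\partial g(T\tilde x))$ at a point $\tilde x$ near the iterate. Here $\dist_*$ is the distance in the dual norm.

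In our convergence bounds, $\cO(\cdot)$ hides only $L_{\nabla f},L_g,\rho,M,\Delta,\delta$ and the schedule parameters. It hides no dimension and no norm-equivalence constant.

\section{TEMPO}

Around a center $x$, TEMPO uses the convex model
\begin{equation}\label{eq:model}
\phi_x(u)=\ip{\nabla f(x)}u+g^\beta(Tx+Tu)+\rho\|Tu\|_2^2 .
\end{equation}
Algorithm~\ref{alg} minimizes this model over a small ball by Frank--Wolfe averaging, with directions supplied by the predictive LMO. It moves the center for as long as $F_\beta$ decreases enough. Once that fails, the center nearly minimizes $F_\beta$ on the ball. Its gradient may still be large, because $F_\beta$ is ill-conditioned, so the algorithm finishes with one short run of ordinary MELMO steps.

\begin{algorithm}[ht]
\caption{TEMPO$(x,\beta,\epsilon)$}\label{alg}
\begin{algorithmic}
\Require a predictive LMO with constant $\kappa$ and a $\delta$-inexact LMO
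\State $r\gets\nu\epsilon/(4L)$,\quad $N\gets\lceil3\kappa\sqrt{L_\beta/L}\,\rceil$,\quad $K\gets\lceil L_\beta/L\rceil$
\Loop
  \State restart the predictive LMO and set $u_0\gets0$
  \For{$t=1,\dots,N$}
    \State send the hint $h_t=\frac{t}{4L_\beta r}\nabla\phi_x(u_{t-1})$ and receive $d_t$
    \State $u_t\gets\frac{t-1}{t+1}u_{t-1}+\frac2{t+1}\,rd_t$
    \State send the loss $\ell_t=\frac{t}{4L_\beta r}\nabla\phi_x(u_t)$
  \EndFor
  \State \textbf{if} $F_\beta(x+u_N)\le F_\beta(x)-Lr^2$ \textbf{then} $x\gets x+u_N$ \textbf{else} leave the loop
\EndLoop
\While{$\|\nabla F_\beta(x)\|_*>\epsilon$}
  \State $x\gets x+\frac{r}{(1+\delta)K}\,\ilmo(\nabla F_\beta(x))$
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

An \emph{iteration} is one step of the for loop or of the while loop. The number of evaluations of $f$, $\nabla f$, $g$, $\prox_{\beta g}$, $T$ and $T^*$ is at most a constant times the number of iterations.

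\subsection{Convergence Analysis}
To obtain a method that needs no target accuracy, we run Algorithm~\ref{alg} in epochs. Each epoch starts from the output of the previous one.

\begin{theorem}[Any-time convergence rate]\label{th:any}
Let $0<q\le1$ and $\epsilon_0,\beta_0>0$, with $2\rho\beta_0\le1$. In epoch $l=0,1,\dots$ use
\[
\beta_l=\beta_02^{-ql},\qquad\epsilon_l=\epsilon_02^{-(1/2-q/4)l}.
\]
The first epoch ends after $\cO(\kappa)$ iterations. At every later iteration $k$, the output $\bar x_l$ of the last completed epoch satisfies
\[
\|\nabla F_{\beta_l}(\bar x_l)\|_*=\cO\big((\kappa/k)^{1/2-q/4}\big),\qquad
\|T\bar x_l-z_{\beta_l}(\bar x_l)\|_2=\cO\big((\kappa/k)^{q}\big).
\]
\end{theorem}
The proof is given in Appendix~\ref{app:main}. Compared with~\cite[Theorem~3]{Najar}, the loss in the exponent caused by smoothing is halved.

\begin{corollary}[Balanced regime]
For $q=2/5$, both quantities are $\cO((\kappa/k)^{2/5})$. In $\ell_\infty$ they are $\cO(k^{-2/5})$, uniformly in the dimension.
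\end{corollary}

\subsection{Certification}
When the accuracy is prescribed, one epoch suffices.

\begin{theorem}[Certificate complexity]\label{th:cert}
Let $2\rho\beta\le1$ and
\[
P=1+\frac{16L(\Delta+\beta L_g^2/2)}{\nu^2\epsilon^2}.
\]
Started at $x_1$, Algorithm~\ref{alg} stops within $PN+K$ iterations and $P+K$ evaluations of $\nabla f$. Its output satisfies
\[
\|\nabla F_\beta(x)\|_*\le\epsilon,\qquad\|Tx-z_\beta(x)\|_2\le\beta L_g,\qquad F_\beta(x)\le F_\beta(x_1).
\]
In particular, for $\epsilon\le L_gM^2/L$, the choice $\beta=\epsilon/L_g$ gives an $\epsilon$-proxy certificate after $\cO(\kappa\epsilon^{-5/2})$ iterations and $\cO(\epsilon^{-2})$ evaluations of $\nabla f$.
\end{theorem}
The proof is given in Appendix~\ref{app:main}. As $\epsilon\to0$, the leading term of the iteration bound is an absolute constant times $\kappa M\sqrt{LL_g}\,\Delta\,\nu^{-2}\epsilon^{-5/2}$. The proof also shows that the while loop alone needs $\cO(\epsilon^{-3})$ iterations in every norm, which is the bound of~\cite{Najar} expressed through $M$.

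\subsection{Surjective Operators}
If $T$ is surjective, there is $\sigma>0$ with $\|T^*y\|_*\ge\sigma\|y\|_2$ for all $y$. By duality, $T\D$ contains the Euclidean ball of radius $\sigma$. In this case $\beta$ can stay fixed, provided the envelope is shifted by a slowly updated multiplier. Set
\[
\beta=\frac{\nu\sigma^2}{40L},\qquad\alpha=\frac{\nu\beta}{4M^2},\qquad\mu=L\alpha,\qquad y_1=0,
\]
and iterate
\begin{equation}\label{eq:shift}
\begin{aligned}
y_k^+&=\nabla g^\beta(Tx_k+\beta y_k),& v_k&=\nabla f(x_k)+T^*y_k^+,\\
y_{k+1}&=y_k+\mu(y_k^+-y_k),\qquad& x_{k+1}&=x_k+\frac{\alpha\|v_k\|_*}{1+\delta}\,\ilmo(v_k).
\end{aligned}
\end{equation}

\begin{theorem}[Composite stationarity in every norm]\label{th:surj}
Let $z_j=\prox_{\beta g}(Tx_j+\beta y_j)$, and let $\tilde x_j$ be a solution of $T\tilde x=z_j$ nearest to $x_j$ in $\|\cdot\|$. Put $\Delta'=\Delta+2\beta L_g^2+\|\nabla f(x_1)\|_*^2/(10L)$. For every $k\ge1$,
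\[
\min_{j\le k}\Big\{\dist_*\big(-\nabla f(\tilde x_j),T^*\partial g(T\tilde x_j)\big)+L\|\tilde x_j-x_j\|\Big\}
\le114\,\frac M\sigma\sqrt{\frac{L\Delta'}{\nu^3k}} .
\]
\end{theorem}
The proof is given in Appendix~\ref{app:surj}. The exponent $1/2$ is optimal already for $g=0$ and the Euclidean norm~\cite{CDHS}. Unlike the preceding bounds, this one involves the condition number $M/\sigma$, which may grow with the dimension.

\section{Lower Bounds}

Call an instance \emph{normalized} if it satisfies our assumptions with $L_{\nabla f}=L_g=M=\Delta=1$, $\rho=0$ and $x_1=0$. A \emph{query} $(x,y)$ returns $f(x)$, $\nabla f(x)$, $Tx$ and $T^*y$. An algorithm is any deterministic procedure that makes queries and outputs a pair $(x,\beta)$. In the lower bound it knows the norm and $g$ completely, so LMO and proximal calls are free.

\begin{theorem}[Optimal dependence on the geometry]\label{th:lower}
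There is an absolute constant $c>0$ with the following property. For all $0<\epsilon\le10^{-3}$ and $\kappa\ge1$, there is a norm with $\umd\le\kappa$, in dimension polynomial in $1/\epsilon$, for which every algorithm needs at least
\[
c\,\min\{\kappa\epsilon^{-5/2},\epsilon^{-3}\}
\]
queries on some normalized instance to output an $\epsilon$-proxy certificate.
\end{theorem}

Theorem~\ref{th:cert} and Proposition~\ref{prop:rules}(a) match the first term, and MELMO matches the second. In particular, no bound valid for all norms can improve the exponent $3$, even if factors polylogarithmic in the dimension are allowed.

\begin{corollary}[Classical norms]\label{cor:lp}
Over normalized instances of all dimensions, the query complexity of an $\epsilon$-proxy certificate is
\begin{enumerate}
\item[(a)] $\Theta_p(\epsilon^{-5/2})$ for $\ell_p$ with $1<p\le\infty$ and for Schatten-$p$ with $1<p<\infty$;
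\item[(b)] $\Theta(\epsilon^{-3})$ for $\ell_1$ and for the nuclear norm.
\end{enumerate}
Moreover, $\Omega(\epsilon^{-5/2})$ queries are needed in every norm of sufficiently large dimension.
\end{corollary}
Both statements are proved in Appendix~\ref{app:lower}. Part (b) uses exponentially large dimension, in agreement with Proposition~\ref{prop:rules}(a).

\section{Discussion}

Variable smoothing can be accelerated in the geometries that motivate LMO methods, at a cost at most polylogarithmic in the dimension. The worst-case price of a geometry is linear in its UMD constant, up to the point where the unaccelerated bound takes over. With a surjective operator, shifting the envelope gives the exponent of smooth nonconvex optimization.

These gains have costs. Our methods use bounds on the problem constants, whereas MELMO's step sizes do not involve $L_{\nabla f}$. For the spectral norm, our upper and lower bounds differ by a logarithmic factor, and the explicit rule is analyzed with exact polar factors. The lower bound concerns deterministic algorithms and the proxy certificate of~\cite{Najar}. We have not tested the methods numerically.

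\begin{thebibliography}{99}\small
\bibitem{Najar} F. Najar. Variable smoothing for weakly convex problems with non-Euclidean directions. arXiv:2608.04584, 2026.
\bibitem{BW} A. B\"ohm, S. J. Wright. Variable smoothing for weakly convex composite functions. \emph{J. Optim. Theory Appl.} 188, 2021.
\bibitem{KM} W. Kong, R. D. C. Monteiro. An accelerated inexact proximal point method for solving nonconvex-concave min-max problems. \emph{SIAM J. Optim.} 31, 2021.
\bibitem{LDHC} L. Li, K. Deng, J. Hu, C. Cui. Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934, 2026.
\bibitem{GN} C. Guzm\'an, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity} 31, 2015.
\bibitem{ENV} A. Ene, H. L. Nguyen, A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. AAAI, 2021.
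\bibitem{Xie} S. Xie, T. Wang, B. Wu, Z. Li. A tale of two geometries: adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.
\bibitem{Kov} D. Kovalev. Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505, 2026.
\bibitem{Cut} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
\bibitem{Jou} P. Joulani, A. Raj, A. Gy\"orgy, C. Szepesv\'ari. A simpler approach to accelerated optimization: iterative averaging meets optimism. ICML, 2020.
\bibitem{FRS} D. J. Foster, A. Rakhlin, K. Sridharan. ZigZag: a new approach to adaptive online learning. COLT, 2017.
\bibitem{DHS} J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.} 12, 2011.
\bibitem{JMMM} R. Jiang, Z. Mhammedi, M. Mohri, A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.
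\bibitem{PZL} S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.
\bibitem{ZXS} M. Zhang, Z. Xu, A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization. arXiv:2609.17973, 2026.
\bibitem{OLR} D. M. Ostrovskii, A. Lowy, M. Razaviyayn. Efficient search of first-order Nash equilibria in nonconvex-concave smooth min-max problems. \emph{SIAM J. Optim.} 31, 2021.
\bibitem{BN} R. I. Bo\c{t}, D.-K. Nguyen. The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. \emph{Math. Oper. Res.} 45, 2020.
\bibitem{LLX} W. Liu, Q. Lin, Y. Xu. First-order methods for affinely constrained composite non-convex non-smooth problems: lower complexity bound and near-optimal methods. arXiv:2307.07605, 2023.
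\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
\bibitem{SH} H. Sun, M. Hong. Distributed non-convex first-order optimization and information processing: lower complexity bounds and rate optimal algorithms. \emph{IEEE Trans. Signal Process.} 67, 2019.
\bibitem{HNVW} T. Hyt\"onen, J. van Neerven, M. Veraar, L. Weis. \emph{Analysis in Banach Spaces, Volume I}. Springer, 2016.
\bibitem{Ran} N. Randrianantoanina. Non-commutative martingale transforms. \emph{J. Funct. Anal.} 194, 2002.
\bibitem{Haa} U. Haagerup. The Grothendieck inequality for bilinear forms on $C^*$-algebras. \emph{Adv. Math.} 56, 1985.
\bibitem{MS} V. D. Milman, G. Schechtman. \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}. Springer, 1986.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Preliminaries}

\begin{lemma}[Accuracy of the inner loop]\label{lem:inner}
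The for loop of Algorithm~\ref{alg} returns $u_N\in r\D$ with $\phi_x(u_N)\le\min_{r\D}\phi_x+Lr^2$.
\end{lemma}
\begin{proof}
Each $u_t$ is a convex combination of points of $r\D$. Write $\phi(u)=\phi_x(u)=\ip{\nabla f(x)}u+H(Au)$, where
\[
A=T/M,\qquad H(w)=g^\beta(Tx+Mw)+\rho M^2\|w\|_2^2 .
\]
By Lemma~\ref{lem:env}, $H$ is convex and $L_\beta$-smooth in the Euclidean norm. Let $y_t=\nabla H(Au_t)$ and $G_t=\nabla\phi(u_t)$. The standard inequality for smooth convex functions, applied to $H$, gives
\begin{equation}\label{eq:coco}
\ip{G_t}{u_{t-1}-u_t}\le\phi(u_{t-1})-\phi(u_t)-\frac{\|y_t-y_{t-1}\|_2^2}{2L_\beta}.
\end{equation}
Put $a_t=t(t+1)/2$, so that $t(u_t-rd_t)=a_{t-1}(u_{t-1}-u_t)$. For $u\in r\D$, convexity yields
\[
t\big(\phi(u_t)-\phi(u)\big)\le t\ip{G_t}{rd_t-u}+a_{t-1}\ip{G_t}{u_{t-1}-u_t}.
\]
Inserting~\eqref{eq:coco} and summing over $t$,
\[
a_N\big(\phi(u_N)-\phi(u)\big)\le4L_\beta r^2\Reg_N-\sum_{t=1}^N\frac{t(t-1)}{4L_\beta}\|y_t-y_{t-1}\|_2^2 .
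\]
We have $\ell_t-h_t=A^*\xi_t$ with $\xi_t=t(y_t-y_{t-1})/(4L_\beta r)$. By~\eqref{eq:reg}, the right side is at most
\[
2\kappa^2L_\beta r^2+\sum_{t=1}^N\frac{t^2-2t(t-1)}{8L_\beta}\|y_t-y_{t-1}\|_2^2 .
\]
The terms with $t\ge2$ are nonpositive, and $\|y_1-y_0\|_2\le L_\beta r$. Hence $\phi(u_N)-\phi(u)\le5\kappa^2L_\beta r^2/N^2\le Lr^2$.
\end{proof}

\subsection{Proof of Theorems~\ref{th:any} and~\ref{th:cert}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:cert}]
By Lemma~\ref{lem:env}, $F_\beta(x_1)-\inf F_\beta\le\Delta+\beta L_g^2/2$. Each accepted move lowers $F_\beta$ by at least $Lr^2=\nu^2\epsilon^2/(16L)$. The outer loop therefore makes at most $P$ passes, each with $N$ iterations and one gradient of $f$.

Let $x$ be the center at which the test fails. For $u\in r\D$, smoothness of $f$ gives
\[
|F_\beta(x+u)-f(x)-\phi_x(u)|\le\tfrac12L_{\nabla f}r^2+\rho M^2r^2=\tfrac12Lr^2 .
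\]
Applying this at $u$ and at $u_N$, together with Lemma~\ref{lem:inner}, we obtain
\begin{equation}\label{eq:trap}
F_\beta(x+u)\ge F_\beta(x+u_N)-2Lr^2>F_\beta(x)-3Lr^2\qquad\text{for all }u\in r\D .
\end{equation}
By~\eqref{eq:ilmo}, a step of the while loop has length at most $r/K$. By the descent lemma and $K\ge L_\beta/L$, it lowers $F_\beta$ by at least
\begin{equation}\label{eq:plain}
\frac{\nu\epsilon r}K-\frac{L_\beta r^2}{2K^2}\ge\frac{7Lr^2}{2K}.
\end{equation}
After $K$ such steps the iterate would still lie in $x+r\D$, with a total decrease of at least $\frac72Lr^2$. This contradicts~\eqref{eq:trap}, so the loop stops after fewer than $K$ steps.

The gradient bound is the stopping rule, the proximal gap is bounded by Lemma~\ref{lem:env}, and no update increases $F_\beta$. For $\beta=\epsilon/L_g\le M^2/L$ we have $2\rho\beta\le1$, $P=\cO(\epsilon^{-2})$, $N=\cO(\kappa\epsilon^{-1/2})$ and $K=\cO(\epsilon^{-1})$.
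\end{proof}

Inequality~\eqref{eq:plain} also shows that the while loop, started directly at $x_1$, stops within $PK=\cO(\epsilon^{-3})$ steps for this $\beta$.

\begin{proof}[Proof of Theorem~\ref{th:any}]
Put $\bar x_{-1}=x_1$. Theorem~\ref{th:cert} and Lemma~\ref{lem:env} give $F(\bar x_l)\le F(\bar x_{l-1})+\beta_lL_g^2/2$. Since $\sum_l\beta_l<\infty$, the initial gaps of all epochs are $\cO(1)$. In epoch $l$ we thus have
\[
P=\cO(2^{(1-q/2)l}),\qquad N=\cO(\kappa2^{ql/2}),\qquad K=\cO(2^{ql}).
\]
The epoch therefore takes at most $C\kappa2^l$ iterations, with $C=\cO(1)$. If epoch $l+1$ is unfinished at iteration $k$, then $k\le C\kappa2^{l+2}$. Substituting $2^{-l}\le4C\kappa/k$ into the bounds $\epsilon_l$ and $\beta_lL_g$ proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rules}}\label{app:rules}
Throughout, $e_t=\ell_t-h_t$ and $\theta_t=\sum_{s\le t}\ell_s$. Note that $\|A^*\xi\|_*\le\|\xi\|_2$.

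\paragraph{(a) General norms.}
For a finite list $\mathbf e=(e_s)$, let $\mathcal R(\mathbf e)=\E_\varepsilon\|\sum_s\varepsilon_se_s\|_*^2$, with independent uniform signs. Define
\[
V(\theta,\mathbf e)=\sup_{Y}\ \E\Big[\Big\|\theta+\sum_s(Y_s-\bar Y_s)\Big\|_*-\tfrac12\mathcal R(\mathbf e,Y)\Big].
\]
Here $Y$ ranges over finite, possibly empty, sequences of finitely valued random vectors, $\bar Y_s=\E[Y_s\mid Y_1,\dots,Y_{s-1}]$, and $(\mathbf e,Y)$ denotes concatenation.

Reveal $\varepsilon_1,Y_1,\varepsilon_2,Y_2,\dots$ in this order. Then $\sum_s\varepsilon_sY_s$ is a sum of the martingale differences $\varepsilon_s\bar Y_s$ and $\varepsilon_s(Y_s-\bar Y_s)$. Applying the predictable multipliers $0$ and $\varepsilon_s$ to them gives
\[
\E\Big\|\sum_s(Y_s-\bar Y_s)\Big\|_*^2\le\umd^2\,\E\mathcal R(Y).
\]
Since $\mathcal R(\mathbf e,Y)\ge\mathcal R(Y)$ by Jensen's inequality, and since $Y$ may be empty,
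\begin{equation}\label{eq:V}
\|\theta\|_*-\tfrac12\mathcal R(\mathbf e)\le V(\theta,\mathbf e)\le\|\theta\|_*+\tfrac12\umd^2 .
\end{equation}
The function $V$ is $1$-Lipschitz in $\theta$. Following a finitely valued vector $Z$ by nearly optimal sequences also shows that $\E V(\theta+Z-\E Z,(\mathbf e,Z))\le V(\theta,\mathbf e)$.

We claim that for all $\theta,\mathbf e,h$ there is $d\in\D$ such that
\begin{equation}\label{eq:minimax}
\ip{h+e}d+V(\theta+h+e,(\mathbf e,e))\le V(\theta,\mathbf e)\qquad\text{for all }e\in\R^n .
\end{equation}
If $e=Z$ is random and finitely valued, take $d=\lmo(h+\E Z)$. The expectation of the left side is then
\[
-\|h+\E Z\|_*+\E V(\theta+h+Z,(\mathbf e,Z))\le\E V(\theta+Z-\E Z,(\mathbf e,Z))\le V(\theta,\mathbf e).
\]
The constraints~\eqref{eq:minimax} are affine in $d$. By the minimax theorem, any finitely many of them have a common solution in $\D$. Compactness proves the claim.

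In round $t$, output the solution of least Euclidean norm for the data $\theta_{t-1}$, $(e_s)_{s<t}$ and $h_t$. Summing~\eqref{eq:minimax} and using~\eqref{eq:V} gives $\Reg_N\le\frac12\umd^2+\frac12\mathcal R(e_1,\dots,e_N)$. This proves~\eqref{eq:reg}, because
\[
\mathcal R(e_1,\dots,e_N)\le\E\Big\|\sum_t\varepsilon_t\xi_t\Big\|_2^2=\sum_t\|\xi_t\|_2^2 .
\]

It remains to estimate $\umd$. The spectral norm is within an absolute factor of the Schatten-$p$ norm with $p=2+\log n_0$. Hence it and the nuclear norm have $\umd\le C\log(2n_0)$. The sum of the $k$ largest singular values is
\[
\|x\|_{(k)}=\min_{x=a+b}\big(\|a\|_{\rm nuc}+k\|b\|_{\rm op}\big).
\]
This norm is within $\sqrt2$ of a quotient of an $\ell_2$-sum of the two spaces, so it obeys the same bound.

Now let $\|\cdot\|$ be unitarily invariant, and let $c_k$ be the norm of a rank-$k$ partial isometry. Put $N_k(x)=c_k\|x\|_{(k)}/k$. With $k$ ranging over the powers of two up to $n_0$,
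\[
\max_kN_k(x)\le\|x\|\le\sum_kN_k(x).
\]
The left inequality follows by averaging the top $k$ singular values. The right one follows by grouping the singular values with indices in $[k,2k)$. Thus $\|\cdot\|$ has distortion at most $1+\log_2n_0$ from $(\sum_kN_k^2)^{1/2}$, and $\umd\le C\log^2(2n_0)$.

\paragraph{(b) The $\ell_\infty$ norm.}
In each coordinate, with the convention $0/0=0$, use
\begin{equation}\label{eq:coord}
d_t=-\frac{\theta_{t-1}+h_t}{R_t},\qquad R_t=\sqrt{(\theta_{t-1}+h_t)^2+w_{t-1}^2},\qquad w_t=\Big(\sum_{s\le t}e_s^2\Big)^{1/2}.
\end{equation}
Fix a coordinate and let $\Phi_t=(\theta_t^2+w_t^2)^{1/2}$. Convexity gives $R_t\le\Phi_{t-1}-d_th_t$, and expanding gives
\[
\Phi_t^2=(R_t-d_te_t)^2+(2-d_t^2)e_t^2 .
\]
If $R_t\ge d_te_t$, it follows that $\Phi_t-R_t+d_te_t\le2e_t^2/w_t$. Otherwise $w_{t-1}\le R_t<|e_t|$, so $w_t\le\sqrt2|e_t|$. The triangle inequality gives $\Phi_t\le R_t+\sqrt2|e_t|$, and so $\Phi_t-R_t+d_te_t\le(1+\sqrt2)|e_t|\le4e_t^2/w_t$. In both cases
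\[
\Phi_t\le\Phi_{t-1}-d_t\ell_t+4e_t^2/w_t .
\]
Since $\sum_te_t^2/w_t\le2w_N$, this coordinate contributes at most $8w_N$ to the regret. Summing over the coordinates $i$, with independent standard Gaussians $\zeta_t$,
\[
\Reg_N\le8\sum_iw_{N,i}=8\sqrt{\pi/2}\ \E\Big\|A^*\sum_t\zeta_t\xi_t\Big\|_1\le11\Big(\sum_t\|\xi_t\|_2^2\Big)^{1/2}.
\]
This implies~\eqref{eq:reg} with $\kappa=11$.

\paragraph{(c) The spectral norm.}
Let $D=n_1+n_2$, $J=\operatorname{diag}(I_{n_1},-I_{n_2})$, and $\hat x=\left(\begin{smallmatrix}0&x\\x^\top&0\end{smallmatrix}\right)$. Start from $W_0=I/D$, and write $\tau_t=\tr W_t$ and $b_t=2+\log_2(D\tau_{t-1})$. With $\lmo$ the spectral LMO in order $D$, compute
\begin{equation}\label{eq:spec}
\begin{gathered}
S_t=\lmo(\hat\theta_{t-1}+\hat h_t+JW_{t-1}),\qquad S_t'=\lmo(\hat\theta_t+JW_{t-1}),\\
W_t=W_{t-1}+\frac1{8b_t}W_{t-1}^{1/2}\,\hat z_t^{\,2}\,W_{t-1}^{1/2}.
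\end{gathered}
\end{equation}
Here $d_t$ and $d_t'$ are the upper right blocks of $S_t$ and $S_t'$, and $z_t=d_t-d_t'$. The rule outputs $d_t$, and it computes $S_t'$ and $W_t$ after receiving $\ell_t$. Each $W_t$ is block diagonal, and $W_{t-1}\preceq W_t\preceq2W_{t-1}$.

\emph{Step 1: comparison of weights.} Let $B=\hat\theta_{t-1}+\hat h_t+JW_{t-1}$ and $W=W_{t-1}$. Since $J\hat x$ is skew-symmetric,
\[
v^\top Wv=v^\top JBv\le\|v\|_2\|Bv\|_2 .
\]
In particular $|B|\succeq I/D$, so $S_t=-\operatorname{sign}B$ is a symmetric involution. The same argument applies to $S_t'$.

Split the spectrum of $|B|$ into the bands $[2^j/D,2^{j+1}/D)$ for $0\le j<\lceil\log_2(D\tau_{t-1})\rceil$, and one remaining band, on which $|B|\ge\tau_{t-1}$. There are at most $b_t$ bands. On each corresponding spectral subspace, $v^\top Wv\le2v^\top|B|v$. Decomposing a general vector and using Cauchy--Schwarz gives $W\preceq2b_t|B|$. Consequently,
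\begin{equation}\label{eq:growth}
\ip B{S_t'-S_t}=\tfrac12\tr\big(|B|(S_t-S_t')^2\big)\ge\frac{\tr(W\hat z_t^{\,2})}{4b_t}=2(\tau_t-\tau_{t-1}).
\end{equation}
The inequality uses that the diagonal blocks of $(S_t-S_t')^2$ dominate those of $\hat z_t^{\,2}$.

\emph{Step 2: a potential.} Let $\Phi_t=\|\hat\theta_t+JW_t\|_{\rm nuc}$. The triangle inequality and~\eqref{eq:growth} give
\begin{align*}
\Phi_t&\le-\ip{B+\hat e_t}{S_t'}+\tau_t-\tau_{t-1}
\le-\ip B{S_t}-2\ip{e_t}{d_t'}-(\tau_t-\tau_{t-1})\\
&\le\Phi_{t-1}-2\ip{\ell_t}{d_t}+2\ip{e_t}{z_t}-(\tau_t-\tau_{t-1}).
\end{align*}
We have $\Phi_0=\tau_0=1$. Testing against $\hat u$ with $\|u\|_{\rm op}\le1$ shows that $\Phi_N\ge2\|\theta_N\|_{\rm nuc}$. Hence
\begin{equation}\label{eq:specreg}
2\Reg_N\le2-\tau_N+\sum_t\|\xi_t\|_2^2+\sum_t\|Az_t\|_2^2 .
\end{equation}

\emph{Step 3: total movement.} The noncommutative little Grothendieck inequality of Pisier and Haagerup~\cite{Haa} states that a bounded linear map $\Gamma$ from a $C^*$-algebra to a Hilbert space satisfies
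\[
\sum_t\|\Gamma X_t\|^2\le\|\Gamma\|^2\Big(\Big\|\sum_tX_t^*X_t\Big\|+\Big\|\sum_tX_tX_t^*\Big\|\Big).
\]
Let $\Gamma$ apply the complexification of $A$ to the upper right block of a complex $D\times D$ matrix. Then $\|\Gamma\|^2\le2$, so $\sum_t\|Az_t\|_2^2\le4\|\sum_t\hat z_t^{\,2}\|_{\rm op}$.

Put $U_t=DW_t$, $\Lambda_t=U_t-U_{t-1}$ and $R=D\tau_N$, so that $I=U_0\preceq U_t\preceq RI$. If $0\prec X\preceq Y\preceq2X$, conjugation by $X^{1/2}$ shows that $X^{-1}(Y-X)X^{-1}\preceq2(X^{-1}-Y^{-1})$. Telescoping gives, for $s>0$,
\[
\sum_t(U_{t-1}+sI)^{-1}\Lambda_t(U_{t-1}+sI)^{-1}\preceq\Big(\frac2{1+s}-\frac2{R+s}\Big)I\preceq2\min\Big\{1,\frac1s,\frac R{s^2}\Big\}I .
\]
Now use $U^{-1/2}=\frac1\pi\int_0^\infty(U+sI)^{-1}s^{-1/2}\,ds$ and Minkowski's inequality. For every unit vector $v$,
\begin{equation}\label{eq:log2}
\Big(\sum_t\|\Lambda_t^{1/2}U_{t-1}^{-1/2}v\|_2^2\Big)^{1/2}
\le\frac{\sqrt2}\pi\int_0^\infty\min\Big\{\frac1{\sqrt s},\frac1s,\frac{\sqrt R}{s^{3/2}}\Big\}\,ds=\frac{\sqrt2}\pi(4+\ln R).
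\end{equation}
Since $\hat z_t^{\,2}=8b_tU_{t-1}^{-1/2}\Lambda_tU_{t-1}^{-1/2}$ and $b_t\le2+\log_2R$, we obtain
\[
\sum_t\|Az_t\|_2^2\le C(1+\ln D+\ln\tau_N)^3 .
\]
Finally, $\sup_{\tau\ge1}\{2-\tau+C(1+\ln D+\ln\tau)^3\}\le C'\ln^3D$. Thus~\eqref{eq:specreg} gives~\eqref{eq:reg} with $\kappa^2=C'\ln^3D$. \qed

\subsection{Proof of Theorem~\ref{th:surj}}\label{app:surj}
Since $\sigma\le M$, we have $\beta\le M^2/L$, $2\rho\beta\le1$ and $\mu\le1$. Put
\[
a_k=x_{k+1}-x_k,\qquad s_k=y_k^+-y_k,\qquad w_k=\nabla f(x_k)+T^*y_k,
\]
and
\[
c=\frac{\beta\mu}{\sigma^2}=\frac{\nu\alpha}{40}=\frac{\nu^3\sigma^2}{6400LM^2}.
\]
By~\eqref{eq:ilmo}, $\|a_k\|\le\alpha\|v_k\|_*$ and $\ip{v_k}{a_k}\le-\nu\alpha\|v_k\|_*^2$. Since $T^*s_k=v_k-w_k$, we also have
\begin{equation}\label{eq:sk}
\sigma\|s_k\|_2\le\|v_k\|_*+\|w_k\|_* .
\end{equation}

Let $G_k=f(x_k)+g^\beta(Tx_k+\beta y_k)-\frac\beta2\|y_k\|_2^2$. The descent lemmas for $f$ and $g^\beta$ give
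\begin{align*}
G_{k+1}-G_k
&\le\ip{v_k}{a_k}+\frac L2\|a_k\|^2+\frac{\|Ta_k+\beta\mu s_k\|_2^2}{2\beta}+\beta\mu\Big(1-\frac\mu2\Big)\|s_k\|_2^2\\
&\le\ip{v_k}{a_k}+\frac{2M^2}\beta\|a_k\|^2+\frac32\beta\mu\|s_k\|_2^2\\
&\le-20c\|v_k\|_*^2+3c\big(\|v_k\|_*^2+\|w_k\|_*^2\big).
\end{align*}
Next, $w_{k+1}=(1-\mu)w_k+\mu v_k+\nabla f(x_{k+1})-\nabla f(x_k)$, and the last difference has norm at most $\mu\|v_k\|_*$. Convexity of the square yields
\[
\|w_{k+1}\|_*^2\le(1-\mu)\|w_k\|_*^2+4\mu\|v_k\|_*^2 .
\]
The quantity $\mathcal G_k=G_k+4\beta\sigma^{-2}\|w_k\|_*^2$ therefore satisfies
\[
\mathcal G_{k+1}\le\mathcal G_k-c\big(\|v_k\|_*^2+\|w_k\|_*^2\big).
\]
By Lemma~\ref{lem:env} and induction, $\|y_k\|_2\le L_g$, and hence $\mathcal G_k\ge\inf F-2\beta L_g^2$. Also $\mathcal G_1\le F(x_1)+\|\nabla f(x_1)\|_*^2/(10L)$. So some $j\le k$ has $\|v_j\|_*^2+\|w_j\|_*^2\le\Delta'/(ck)$.

Since $Tx_j-z_j=\beta s_j$, inequality~\eqref{eq:sk} gives
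\[
L\|\tilde x_j-x_j\|\le\frac{L\beta\|s_j\|_2}\sigma\le\frac{\|v_j\|_*+\|w_j\|_*}{40}.
\]
Moreover, $y_j^+\in\partial g(T\tilde x_j)$. The expression in the theorem is thus at most
\[
\|v_j\|_*+\frac{\|v_j\|_*+\|w_j\|_*}{20}\le\sqrt{\frac{2\Delta'}{ck}},
\]
and the claim follows from $\sqrt{12800}<114$. \qed

\subsection{Proof of Theorem~\ref{th:lower} and Corollary~\ref{cor:lp}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Decreasing $\kappa$ if necessary, assume $1\le\kappa\le\epsilon^{-1/2}/28$. Set
\[
s=\lceil\kappa\epsilon^{-1/2}\rceil,\qquad J=\Big\lfloor\frac7{(200\epsilon)^2}\Big\rfloor,\qquad Q=sJ,\qquad\lambda=\frac\kappa{\sqrt s},\qquad a=200\lambda\epsilon .
\]
Then $Q\ge s\ge32$, and
\begin{equation}\label{eq:par}
s^{-1/2}\le\lambda\le1,\qquad s\epsilon\le4\lambda^2,\qquad s\epsilon\le1/14 .
\end{equation}
We show that fewer than $Q=\Omega(\kappa\epsilon^{-5/2})$ queries do not suffice.

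\medskip
\emph{Step 1: the norm.} Take $J$ rooted trees of depth $s$ in which every internal node has $B=Q^8$ children. Attach to each non-root node $\tau$ a Euclidean unit vector $w_\tau\in\R^n$, with $|\ip{w_\tau}{w_{\tau'}}|\le1/B$ for $\tau\ne\tau'$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $n=\cO(B^2s\log Q)$.

Let $\omega_1=\omega_s=\sqrt s$, and $\omega_i=1$ for $1<i<s$. Then $\sum_i\omega_i^2\le3s$ and $\sum_i\omega_i\le2s$. If $\tau^1,\dots,\tau^i=\tau$ are the non-root nodes on the path to $\tau$, put
\[
b_\tau=\sum_{i'\le i}\omega_{i'}w_{\tau^{i'}},\qquad\text{so that}\qquad\|b_\tau\|_2^2\le3s+4s^2/B\le4s .
\]
With $\mathbb B$ the Euclidean unit ball, define the norm by
\[
\D=\operatorname{conv}\Big(\mathbb B\cup\big\{\pm\tfrac\lambda2b_\tau\big\}_\tau\Big).
\]
Since $\mathbb B\subseteq\D\subseteq\kappa\mathbb B$, we have $\umd\le\kappa$ and $\|\cdot\|\le\|\cdot\|_2\le\|\cdot\|_*$.

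\medskip
\emph{Step 2: the instances.} Let $m=2Q+1$ and fix a unit vector $p_0\in\R^m$. An instance is specified by
\begin{itemize}
\item a branch $\tau_{j,1},\dots,\tau_{j,s}$ in each tree $j$;
\item orthonormal vectors $v_{j,i}\in\R^n$ with $\|v_{j,i}-w_{\tau_{j,i}}\|_2\le Q^{-3}$;
\item orthonormal vectors $p_{j,i}\in p_0^\perp$.
\end{itemize}
Write $\pi_{j,i}(x)=\ip{v_{j,i}}x/\omega_i$. Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right, and let
\[
\Psi(t,u)=-\chi(t)\,\chi\big(\tfrac{u+3}6\big)+\tfrac12\min\{u,0\}^2 .
\]
The function $\Psi$ is nonincreasing in each argument and is at least $-1$. Both $\Psi$ and $\nabla\Psi$ vanish at $(0,0)$. Its piecewise second derivatives satisfy $|\Psi_{tt}|\le6$, $|\Psi_{tu}|\le3/8$ and $|\Psi_{uu}|\le7/6$, so $\nabla\Psi$ is $7$-Lipschitz. Since $\chi'\ge5/6$ on $[1/6,5/6]$, treating $|u|\le2$ and $u<-2$ separately gives
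\begin{equation}\label{eq:force}
\Psi_u(t,u)\le-1/8\qquad\text{for }t\ge1,\ u\le2 .
\end{equation}
With the convention $\pi_{0,s}\equiv a$, and for $z_0\in\R$ and $z'\perp p_0$, define
\begin{gather*}
f(x)=\frac{a^2}{7\lambda^2}\sum_{j=1}^J\Psi\Big(\frac{\pi_{j-1,s}(x)}a,\frac{\pi_{j,1}(x)}a\Big),\qquad
g(z_0p_0+z')=\frac{|z_0-1|+\|z'\|_2}2,\\
Tx=\frac12\sum_{j=1}^J\sum_{i<s}\big(\pi_{j,i}(x)-\pi_{j,i+1}(x)\big)p_{j,i}.
\end{gather*}

We check that this instance is normalized. The function $g$ is convex and $1$-Lipschitz. Since $g(Tx)\ge g(0)$ and $f(0)\le0$, we have $F(0)-\inf F\le Ja^2/(7\lambda^2)\le1$.

Let $Ex=(\pi_{j,1}(x),\pi_{j,s}(x))_{j=1}^J$. For $x\in\mathbb B$ we have $\|Tx\|_2\le1$ and $\|Ex\|_2\le s^{-1/2}\le\lambda$. For any node $\tau$,
\[
\big|\pi_{j,i}(b_\tau)-\mathbf 1[\tau_{j,i}\text{ lies on the path to }\tau]\big|\le2\sqrt s\,Q^{-3}+2s/B\le Q^{-2}.
\]
Hence the array $\pi(b_\tau)$ is within Euclidean distance $1/4$ of the indicator of a possibly empty initial segment of one branch. It follows that $\|Tb_\tau\|_2\le1$ and $\|Eb_\tau\|_2\le2$. By convexity, $\|Tx\|_2\le\|x\|$ and $\|Ex\|_2\le\lambda\|x\|$ for all $x$. The terms of $f$ involve disjoint coordinates of $Ex$, so
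\[
|\ip{\nabla f(x)-\nabla f(x')}u|\le\lambda^{-2}\|E(x-x')\|_2\|Eu\|_2\le\|x-x'\|\,\|u\| .
\]

\medskip
\emph{Step 3: every certificate has $\pi_{J,s}(x)\ge a$.} Suppose $(x,\beta)$ gives an $\epsilon$-proxy certificate. Since $Tx\perp p_0$, the proximal gap along $p_0$ equals $\min\{\beta/2,1\}$. Thus $\beta\le2\epsilon$. The component of $\nabla g^\beta(Tx)$ orthogonal to $p_0$ is
\[
y=\frac{Tx}{\max\{\beta,2\|Tx\|_2\}}=\sum_j\sum_{i<s}y_{j,i}p_{j,i},
\]
and $R=\nabla f(x)+T^*y$ satisfies $\|R\|_2\le\|R\|_*\le\epsilon$. By monotonicity of $\Psi$,
\[
\nabla f(x)=-\sum_j\big(\alpha_j\nabla\pi_{j,1}+\alpha_j'\nabla\pi_{j,s}\big)\qquad\text{with }\alpha_j,\alpha_j'\ge0 .
\]

Test $R$ against $c_{j,i}=\sum_{i'\le i}\omega_{i'}v_{j,i'}$. We have $Tc_{j,s}=0$, and $Tc_{j,i}=p_{j,i}/2$ for $i<s$. Hence
\[
\ip R{c_{j,s}}=-\alpha_j-\alpha_j',\qquad\ip R{c_{j,i}}=\tfrac12y_{j,i}-\alpha_j\quad(i<s).
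\]
With $\eta_j=\max_i|\ip R{c_{j,i}}|$, this gives $\alpha_j\le\eta_j$ and $|y_{j,i}|\le4\eta_j$.

We bound $\eta_j$ in two ways. First, the $c_{j,i}$ with different $j$ are orthogonal, and $\|c_{j,i}\|_2^2\le3s$. Thus $\sum_j\eta_j^2\le3s\epsilon^2$, and~\eqref{eq:par} gives $\|y\|_2^2\le48s^2\epsilon^2<1/4$. By the formula for $y$, this forces $Tx=\beta y$. Second, $\|c_{j,i}-b_{\tau_{j,i}}\|_2\le2sQ^{-3}\le1$. Thus $\|c_{j,i}\|\le2/\lambda+1\le3/\lambda$, and $\eta_j\le3\epsilon/\lambda$. Combining these facts with~\eqref{eq:par},
\begin{equation}\label{eq:drop}
\pi_{j,1}(x)-\pi_{j,s}(x)=2\beta\sum_{i<s}y_{j,i}\le\frac{48s\epsilon^2}\lambda\le192\lambda\epsilon<a .
\end{equation}

Suppose $\pi_{j-1,s}(x)\ge a$. If $\pi_{j,1}(x)\le2a$, then~\eqref{eq:force} gives $\alpha_j\ge a/(56\lambda^2)>3\epsilon/\lambda$, which contradicts $\alpha_j\le\eta_j$. So $\pi_{j,1}(x)>2a$, and~\eqref{eq:drop} yields $\pi_{j,s}(x)\ge a$. Induction on $j$ proves the assertion.

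\medskip
\emph{Step 4: hiding the branches.} Number the pairs $(j,i)$ lexicographically by $t=1,\dots,Q$. We choose $\tau_t$, $v_t$ and $p_t$ after seeing the $t$-th query $(x^t,y^t)$.

Let $\mathcal P$ be the orthogonal projector onto the span of $x^1,\dots,x^t,v_1,\dots,v_{t-1}$. Its rank is at most $2Q$. The Gram matrix of the $B$ vectors $w_\tau$ that can extend the current branch has norm at most $2$. Hence $\sum_\tau\|\mathcal Pw_\tau\|_2^2\le4Q$, and one of these nodes, $\tau_t$, has $\|\mathcal Pw_{\tau_t}\|_2^2\le4Q/B$. Let $v_t$ be the normalization of $(I-\mathcal P)w_{\tau_t}$. Then
\[
\|v_t-w_{\tau_t}\|_2^2\le2\|\mathcal Pw_{\tau_t}\|_2^2\le8Q/B\le Q^{-6},
\]
as Step~2 requires. Choose a unit vector $p_t$ orthogonal to $p_0,\dots,p_{t-1}$ and to $y^1,\dots,y^t$.

These choices ensure that $\pi_k(x^t)=0$ and $\ip{p_k}{y^t}=0$ for all $k\ge t$. Each term of $f$ and of $T$ couples only consecutive indices, and $\Psi$ and $\nabla\Psi$ vanish at the origin. The answer to query $t$ therefore depends only on vectors of index at most $t$, and it agrees with the final instance.

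If the algorithm stops after fewer than $Q$ queries, use its output point $x$ as the first component of all remaining queries. Then $\pi_{J,s}(x)=0$. By Step~3, the output is not a certificate for any $\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
The upper bounds follow from Theorem~\ref{th:cert}, Proposition~\ref{prop:rules}, and the $\cO(\epsilon^{-3})$ bound for the while loop.

For the lower bounds, let $\|\cdot\|$ be a norm constructed above for the accuracy $2\epsilon$. Let $\|\cdot\|'$ be a norm on $\R^{n'}$, and suppose a linear map $\Pi\colon\R^{n'}\to\R^n$ satisfies
\[
\tfrac12\|v\|_*\le\|\Pi^*v\|_*'\le\|v\|_*\qquad\text{for all }v .
\]
Then $(f\circ\Pi,g,T\Pi)$ is normalized for $\|\cdot\|'$, and each of its queries can be answered with one query to $(f,g,T)$. An $\epsilon$-proxy certificate at $x'$ gives a $2\epsilon$-proxy certificate at $\Pi x'$. The lower bound therefore transfers to $\|\cdot\|'$.

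For $\kappa=1$ the constructed norm is Euclidean. Dvoretzky's theorem~\cite{MS} states that every normed space of sufficiently large dimension contains a copy of $\ell_2^n$ with distortion at most $2$. Applied to $\|\cdot\|_*'$, it supplies $\Pi^*$. This proves (a) and the last assertion.

For (b), take $\kappa=\epsilon^{-1/2}$. In the $\ell_1$ case, let the columns of $\Pi$ form a $\frac12$-net of $\D$ in $\|\cdot\|$. For the nuclear norm, compose this map with extraction of the diagonal, which maps the nuclear ball onto the $\ell_1$ ball.
\end{proof}

\end{document}
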